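# Collaborative Scoring in n + o(n) Bits with Any Number of Dishonest Participants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $n$ players wants to learn its own binary opinion of $n$ objects, by evaluating a few of them and consulting a shared bulletin board. Gilbert, Guerraoui, Malakouti Rad and Zadimoghaddam obtained a constant-factor approximation with $B\log^{O(1)}n$ evaluations per player and at most $n/(3B)$ dishonest players. They left open how much communication is needed.

We give a protocol with $B\log^{O(1)}n$ evaluations in which every honest player reads and writes only $n+o(n)$ bits in total. This is optimal, including the leading constant, whenever the number of evaluations is $o(n)$. The protocol tolerates any number of dishonest players. For every fixed $\varepsilon>0$, with high probability, each honest player's error is at most $1+\varepsilon$ times its mean distance to the $n/B$ closest honest players. We assume synchronous rounds, posts that cannot be altered, and a dishonest set fixed in advance. We need neither cryptography nor shared randomness. The exponent of the logarithm is much larger than in earlier protocols.

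**Keywords:** collaborative filtering, Byzantine faults, communication complexity, randomized algorithms

## 1. INTRODUCTION

Picture a film society with $n$ members and a catalogue of $n$ films. Each member would like to know which films she will enjoy, but has time to watch only a few. If $n/B$ members have similar tastes, they could watch $B$ films each and pin their verdicts on a notice board. Unfortunately, nobody knows in advance who these members are. This is the problem of *collaborative scoring* [1, 3, 9].

**Dishonest players.** Some members may post false verdicts. Gilbert et al. [9, Theorem 14] showed that $B\log^{O(1)}n$ evaluations per player suffice even if $n/(3B)$ players collude. Their error is within a constant factor of the diameter of a set of $n/B$ like-minded players. The limit on the dishonest players ensures that they are outvoted inside every such set.

**The cost of reading.** That protocol treats the board as free, and its authors ask how far communication can be reduced. The players together report at least $nB$ evaluations, so anyone who reads them all reads $B$ times more than the answer she is looking for. Reading selectively is risky. A liar can imitate a useful source during a test, and then supply a long and worthless answer.

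**Our results.** We work with synchronous rounds, a board whose posts cannot be altered, and a dishonest set fixed in advance. For every constant $\varepsilon>0$, we give a protocol with a budget of $B\log^{O(1)}n$ evaluations and the following properties (Theorem 15).

- *Communication:* Each honest player reads and writes at most $n+O(n/\log n)$ bits, for every $B$. Any protocol with $o(n)$ evaluations and a multiplicative error guarantee must read $n-o(n)$ bits.
- *Fault-tolerance:* There is no limit on the number of dishonest players.
- *Accuracy:* With high probability, each honest player's error is at most $1+\varepsilon$ times its mean distance to the $n/B$ closest honest players. With $o(n)$ evaluations, one cannot take $\varepsilon=0$.

These properties imply the guarantee of [9] (Corollary 16). We do not reduce the number of evaluations. Our exponent of $\log n$ is an unoptimized constant in the hundreds, so the result is an asymptotic one.

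The protocol passes estimates up a tree of small committees. The main difficulty is to keep liars from adding a little error at every level. We let each committee member move its estimate toward *or away from* those of others, whenever this helps that member. Once the like-minded members have nothing more to gain, their average is nearly as accurate as the average they inherited. Each member moves only polylogarithmically often, and a move can be downloaded in small pieces that are checked one at a time.

**Roadmap.** Sections 2 and 3 define the model and the problem, and give lower bounds. Section 4 discusses earlier work, and Section 5 collects standard tools. Section 6 presents the protocol in terms of one subroutine. Section 7 implements that subroutine against dishonest players and states the main theorem. Section 8 lists open questions.

## 2. BASIC MODEL

There are $n$ players and $n$ objects, both numbered $1,\dots,n$. Player $p$ has an unknown preference vector $v(p)\in\{0,1\}^n$. Time proceeds in synchronous rounds. In a round, $p$ may *probe* one object $o$, learning $v(p)_o$, and may then write to and read from the board.

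Each player has an area of the board that only it can write and everyone can read. The protocol fixes the place, length and deadline of every record. A record cannot be changed after its deadline, even by its author. Unwritten bits read as zero, and malformed records are given a default value. A player's *communication* is the number of bits it reads plus the number it writes.

An adversary chooses the preferences and the set of dishonest players before the execution. It controls the dishonest players, is computationally unbounded, sees every coin as soon as it is tossed, and may write last in each round. Honest players toss independent coins.

We write $|x|$ for the $\ell_1$ norm, which gives Hamming distance on binary vectors, and $\|x\|$ for the Euclidean norm. A bar denotes an average. *With high probability* (whp) means with probability at least $1-1/n$.

## 3. COLLABORATIVE SCORING

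Each honest player $p$ outputs $w(p)\in\{0,1\}^n$, and its error is $|w(p)-v(p)|$. Since dishonest players can stay silent, our benchmark counts only honest ones.

**Definition 1.** *For $B\ge1$, let*
$$A_B(p)=\min_{C}\ \frac1{|C|}\sum_{q\in C}|v(p)-v(q)|,$$
*where $C$ ranges over sets of at least $n/B$ honest players. If there is no such set, let $A_B(p)=\infty$.*

This is at most the diameter of any such set containing $p$, which is the benchmark used in [1, 9]. Two simple limits apply even when nobody lies.

**Claim 2.** *Suppose that all players are honest and make at most $b$ probes each.*

1. *If $p$ reads at most $r$ bits, and on every input has error at most $cA_B(p)$ with probability at least $1/2$, for some finite $c$, then $r\ge n-b-1$.*
2. *On some input, the error of $p$ exceeds $A_B(p)$ with probability at least $1-(b+1)/n$.*

*Proof.* For (1), give everyone the same uniformly random vector. Then $A_B(p)=0$, so $p$ must output this vector. Once its coins are fixed, $p$ has at most $2^{b+r}$ possible outputs. Hence $2^{b+r-n}\ge1/2$.

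For (2), give $p$ a single 1 at a random object, and give everyone else the zero vector. Then $A_B(p)<1$. Fix all coins. Unless the object is among those that $p$ probes on the all-zero input, the execution is the same as on that input. So $p$ is exactly right for at most $b+1$ choices of the object. ∎

The board is also essential: with direct messages, the factor $B$ cannot be saved.

**Claim 3.** *Replace the board by authenticated point-to-point channels, with self-delimiting messages that include their sender and round. Let $2\le B\le n$. Suppose that a protocol makes at most $n/4$ probes per player and, against any number of dishonest players, whp has error at most $cA_B(p)$ for some finite $c$. Then, against some adversary, some honest player sends $\Omega(nB)$ bits in expectation.*

*Proof.* Give everyone the same uniformly random vector, and fix a set $C$ of $\lceil n/B\rceil$ players. Run the protocol, but drop all messages between players outside $C$. For each $p\notin C$, this is a legal execution with honest set $C\cup\{p\}$, and $A_B(p)=0$.

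By the counting in Claim 2, $p$ is right after receiving fewer than $n/2$ bits with probability $2^{-\Omega(n)}$. So it receives $\Omega(n)$ bits from $C$ in expectation. Sum over the $\Omega(n)$ players outside $C$ and divide by $|C|$. ∎

## 4. RELATED WORK

Awerbuch et al. [3] treated players with identical preferences by recursively halving the objects. Our tree comes from their algorithm. Alon et al. [1] handled preferences that are merely similar. Gilbert et al. [9] reduced the dependence on $B$ to linear and tolerated $n/(3B)$ dishonest players. Nisgav and Patt-Shamir [14] later improved the probe complexity, and Azar et al. [4] considered non-binary grades. These papers measure probes. We know of no earlier protocol for this problem with optimal communication.

Dishonest majorities have been studied in neighboring problems. In the Download problem of Augustine et al. [2], all honest peers must learn the same array. Their protocols tolerate any fraction of faulty peers below 1 with near-optimal queries, and they also bound message costs. Like them, we abandon sources that fail a check. In our setting, however, honest players may disagree, so one wrong bit proves nothing. Steinhardt et al. [15] identify high-quality items, up to an additive error, from mostly adversarial ratings.

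Several of our tools are borrowed. We form committees from light bins, following Feige [7], whose leader election is used in [9]. We transmit sparse differences as in set reconciliation [13]. Improving an estimate until its residual is nearly orthogonal to a family of tests is the argument behind weak regularity [8] and multicalibration [10]. Collina et al. [6] and Kearns et al. [12] use related orthogonality conditions to aggregate information among honest agents who predict a common label. Here the players have different targets, and we use orthogonality to preserve the mean of an unknown honest minority.

## 5. BACKGROUND

Throughout, $\lambda=\Theta(\log n)$ is an even integer with a sufficiently large constant. Our analysis involves polynomially many bad events, each of probability $2^{-\Omega(\lambda)}$, so one union bound covers them all.

### 5.1 Limited Independence

For a power of two $P\le n$, random polynomials give a $\lambda$-wise independent uniform hash function $h:[n]\to[P]$ described by $O(\lambda\log n)$ bits.

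**Fact 4** ([5, Lemma 2.3]). *Let $\lambda\ge4$ be even, and let $X$ be a sum of $\lambda$-wise independent variables in $[0,1]$. For every $d>0$,*
$$\Pr[\,|X-\mathbb EX|\ge d\,]\le 8\left(\frac{\lambda\,\mathbb EX+\lambda^2}{d^2}\right)^{\lambda/2}.$$

### 5.2 Sparse Differences

Fix a prime $\pi\in(n,2n]$.

**Fact 5.** *A vector $x\in\mathbb F_\pi^n$ with at most $a$ nonzero entries is determined by the power sums $\sum_o x_o o^i$, for $0\le i<2a$.*

Indeed, the difference of two solutions has at most $2a$ nonzero entries, so it vanishes by the Vandermonde determinant. Reed–Solomon decoding recovers $x$ in polynomial time.

### 5.3 Choosing a Close Candidate

We use a variant of the RSelect procedure of [1].

**Lemma 6.** *Given $N$ binary vectors and $\theta\in(0,1)$, a player can whp find one whose error is at most $\big(\frac{1+\theta}{1-\theta}\big)^N$ times the smallest, using $O(N\lambda/\theta^2)$ probes.*

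*Proof.* Compare a running winner with each vector in turn, by a majority vote over $O(\lambda/\theta^2)$ random objects on which they differ. Let their errors be $e\le e'$. They differ on at most $e+e'$ objects. If $e'-e>\theta(e+e')$, the better vector wins whp by Hoeffding's inequality. Otherwise $e'\le e(1+\theta)/(1-\theta)$. ∎

## 6. BASIC PROTOCOL

### 6.1 Preliminaries

A *block* is a set of objects. Players keep fractional estimates on blocks. For $0<\kappa\le1$, we measure them with the Huber loss [11]:
$$\psi(x)=\begin{cases}x^2&0\le x\le\kappa,\\ 2\kappa x-\kappa^2&x>\kappa,\end{cases}\qquad \Psi(z)=\sum_{o}\psi(|v_o-z_o|).$$
Here $v$ is the player's own preference vector and the sum is over the block. For $\kappa=1$ and entries in $[0,1]$, this is $\|v-z\|^2$.

The following properties are immediate from the formula. The function $\Psi$ is convex, its gradient is 2-Lipschitz, and $\|\nabla\Psi\|^2\le4\Psi$. The function $\psi$ is increasing and $2\kappa$-Lipschitz, and $\psi(cx)\le c^2\psi(x)$ for $c\ge1$. For $x\in[0,1]$,
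$$\max\{\kappa x^2,\ 2\kappa(x-\kappa)\}\le\psi(x)\le\min\{x^2,\ 2\kappa x\}.\tag{1}$$

Given a *tolerance* $\delta\le\kappa$ with $1/\delta$ an integer, let $Q=6/\delta^2$. The *$\delta$-grid* is $\{0,1/Q,\dots,1\}$. The map $\rho$ clips a number to $[0,1]$ and rounds it to the grid, downward if it is at most $1/2$ and upward otherwise. Rounding moves away from a bit $b$ only when the distance is already at least $1/2$. Therefore
$$|b-\rho(x)|\le(1+2/Q)\,|b-x|,\qquad\text{and}\qquad(1+2/Q)^2\le1+\delta^2.\tag{2}$$

We call a player's estimate $z$ *stable against* $y$ if
$$|\langle\nabla\Psi(z),\,y-z\rangle|\le2\delta\big(\Psi(z)+\|y-z\|^2\big).$$

Our subroutine is called **Exchange**. Its public parameters are a block $I$, the numbers $\kappa$ and $\delta$ with $1/\delta\le\log^{O(1)}n$, and integers $k,L\le n$. A *client* holds a grid vector $z$ on $I$ and consults at most $k$ *sources*. An honest source holds a grid vector on $I$, fixed before the exchange begins. The exchange gives the client a new grid vector. One player may act as several sources. We prove the following in Section 7.

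**Lemma 7.** *Exchange has these properties, whatever the dishonest sources do.*

1. *A source writes $O(L\log n+\log^3n)$ bits, however many clients it has. A client makes $k\log^{O(1)}n$ probes and reads $O(L\log n)+k\log^{O(1)}n$ bits.*
2. *Whp, the client's loss does not increase.*
3. *Let a client start from $z_0$ and perform polynomially many exchanges with the same parameters. Suppose $L\ge|I|$ or $L\ge Q^2\Psi(z_0)/\delta^2$. Whp, at most $T_0(\delta)=O(\delta^{-14}\log n)$ of these exchanges begin with the client unstable against the vector of an honest source.*

We now fix the parameters of the protocol. From here on, $\kappa$ is a small constant depending on $\varepsilon$, with $1/\kappa$ an integer, except where we explicitly use the squared loss. Put
$$\ell=\lceil\log_2n\rceil,\quad \xi=\ell^{-3},\quad \eta=\frac{\xi^2}8,\quad \delta_1=\frac{\eta}{81(\ell+2)},\quad \delta_2=\kappa^2,$$
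$$t=4/\delta_1,\qquad T=2tT_0(\delta_1)+1.$$
Let $Q_1,Q_2$ be the grid sizes for $\delta_1,\delta_2$. Let $G=\ell^{c_1+1}$, where the constant $c_1$ is fixed in Lemma 12.

If $B\ge n/\ell^{c_2}$, for a large constant $c_2$ also fixed there, every player probes every object. The same applies if $n$ is below a constant. This meets all our bounds with no communication, so we assume that neither case holds.

### 6.2 Overview

Suppose that each player simply copied the best estimate offered by the level below. A liar could offer an estimate that matches the player's idiosyncrasies and spends the resulting advantage on errors elsewhere. Such errors could accumulate over $\log n$ levels. We therefore track the *mean* of a set of like-minded players, and show that stability preserves it.

```
algorithm ReadAndScore
  1. Throw delegates into bins. Use light bins as committees.
  2. Leaf committees probe their blocks.
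  3. From the bottom up, every other committee runs T exchanges
     with its children and with itself, saving T snapshots.
  4. For each segment of the objects, every player:
     (a) samples some delegates from the top level;
     (b) downloads one of their bit strings;
     (c) refines it by exchanges, and rounds the result.
```
**Figure 1: Outline of the protocol.**

Committees work only on blocks of size $O(n/G)$, so their communication is negligible. Step 4(b) accounts for the leading term $n$.

### 6.3 Step 1: Forming Committees

Split the players into $G$ *groups* and the objects into $G$ *segments*, by their numbers and as evenly as possible. Each part has size at most $2n/G$. Let $H$ be the largest integer such that
$$M:=6G\,2^H\le\frac{\kappa n}{2tBG}.$$
Then $0\le H\le\ell$ and $M>\kappa n/(4tBG)$.

Every group has its own copy of the following *jobs*. For each segment there is a complete binary tree of height $H$. The root's block is the segment, and every internal node splits its block evenly between its two children. Above the root are $2^H$ *relay* jobs. Each has the root as its only child and the segment as its block. A group thus has at most $M/2$ jobs.

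Each player runs $\lambda$ *delegates*. Each delegate independently posts a uniformly random one of its group's $M$ bins. Every player reads the choices made in its own group. Call a bin *light* if it has at most
$$K=\lceil4\lambda n/(GM)\rceil=B\log^{O(1)}n$$
delegates. A group has at most $2\lambda n/G$ delegates, so at least $M/2$ bins are light. The light bins are assigned to the jobs in a fixed order, and become their *committees*. Honest members of a group agree on this assignment.

For the analysis, fix an honest player $p$ with $A_B(p)<\infty$, and a set $C_0$ attaining $A_B(p)$. The groups containing at least $\kappa|C_0|/G$ members of $C_0$ together contain at least $(1-\kappa)|C_0|$ members. So the intersection $C$ of one of these groups with $C_0$ satisfies
$$|C|\ge\frac{\kappa n}{BG}\ge2tM,\qquad \operatorname*{avg}_{q\in C}|v(p)-v(q)|\le\frac{A_B(p)}{1-\kappa}.\tag{3}$$
The lemmas below concern the jobs of this group. Let $\mu$ be the mean of $v(q)$ over $C$. For a block $J$, with all vectors restricted to $J$, let
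$$V_J=\operatorname*{avg}_{q\in C}\|v(q)-\mu\|^2.$$
This quantity is additive over disjoint blocks.

**Lemma 8.** *Whp, the committee of every job, with block $J$, contains delegates of $t$ members of $C$ whose preferences $v_1,\dots,v_t$ on $J$ satisfy*
$$\|\bar v-\mu\|^2\le\delta_1V_J,\qquad \operatorname{avg}_q\|v_q-\mu\|^2\le4V_J.$$

*Proof.* Fix a bin, a block $J$, and $i\le\lambda$. The number of members of $C$ whose $i$th delegate chooses this bin is binomial with mean at least $2t$. By Chebyshev's inequality, it is at least $t$ with probability at least $3/4$.

In that case, choose $t$ of these members at random. They form a uniform $t$-subset of $C$, so the two left-hand sides have expectations at most $V_J/t$ and $V_J$. By Markov's inequality, both bounds hold with probability at least $1/2$.

The trials for different $i$ are independent, so all fail with probability at most $(5/8)^\lambda$. A union bound over all pairs of a bin and a block covers every assignment that the adversary can induce. ∎

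We call these $t$ delegates the *witnesses* of the job.

### 6.4 Step 2: Probing the Leaves

Every delegate in a leaf committee probes its whole block, which has $O(n/M)=B\log^{O(1)}n$ objects. It takes $T$ copies of the result as its *snapshots*.

### 6.5 Step 3: Passing the Mean Upward

The remaining jobs run in order of height, with jobs of equal height running simultaneously. A delegate on a job with block $J$ starts from the zero vector on $J$ and performs $T$ *stages*.

In a stage, it performs one exchange on the block $I$ of each child. These exchanges use the squared loss, tolerance $\delta_1$, $L=|I|$, and $k=K(T+1)$. The sources are:

- all $T$ snapshots of every delegate in that child's committee;
- the current vector, restricted to $I$, of every delegate in its own committee.

The delegate's snapshots are its vectors on $J$ at the beginnings of the $T$ stages.

**Lemma 9.** *Whp, for every job of height $h$ with block $J$, one can choose one snapshot from each witness so that the chosen vectors $z_1,\dots,z_t$ satisfy*
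$$\|\bar z-\mu\|^2\le81(h+1)\delta_1V_J\le\eta V_J,\qquad \operatorname{avg}_q\|z_q-\bar z\|^2\le10V_J.$$

*Proof.* Write $\delta=\delta_1$ and $V=V_J$. Since $h\le H+1$, we have $81(h+1)\delta\le\eta$. We use induction on $h$. Lemma 8 handles the leaves.

For $h>0$, concatenate the vectors chosen for the children, index by index. For a relay, simply take those of its child. This gives $y_1,\dots,y_t$ on $J$, with mean $x$, such that
$$\|x-\mu\|^2\le81h\delta V\le V,\qquad S:=\operatorname{avg}_i\|y_i-x\|^2\le10V.$$

By Lemma 7(3), at most $2tT_0(\delta)<T$ stages begin with some witness unstable against an honest source. Choose any other stage. Let $z_q$ be the snapshot of witness $q$ at that stage, and let $r_q=v_q-z_q$. Adding the stability conditions over the children's blocks gives
$$|\langle r_q,y-z_q\rangle|\le\delta\big(\|r_q\|^2+\|y-z_q\|^2\big)\quad\text{for all } y\in\{y_1,\dots,y_t,z_1,\dots,z_t\}.$$

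Put $R=\operatorname{avg}\|r_q\|^2$ and $Z=\operatorname{avg}\|z_q-x\|^2$. Averaging over $q$ and over $y=y_i$ yields
$$\operatorname{avg}\langle r_q,x-z_q\rangle\le\delta(R+Z+S).\tag{4}$$
Next, $\operatorname{avg}_{q,q'}\|z_{q'}-z_q\|^2=2\operatorname{avg}\|z_q-\bar z\|^2\le2Z$. Averaging over $q$ and over $y=z_{q'}$, with the opposite sign, therefore yields
$$\operatorname{avg}\langle r_q,z_q-\bar z\rangle\le\delta(R+2Z).\tag{5}$$

We first bound $R+Z$. Since $v_q-x=r_q-(x-z_q)$, inequality (4) gives
$$\operatorname{avg}\|v_q-x\|^2\ge(1-2\delta)(R+Z)-2\delta S.$$
By Lemma 8 and Minkowski's inequality, the left side is at most $(2\sqrt V+\sqrt V)^2=9V$. As $\delta\le1/40$, it follows that $R+Z\le10V$. This proves the second assertion, because $\operatorname{avg}\|z_q-\bar z\|^2\le Z$.

Now add (4) and (5). The individual $z_q$ cancel from the second argument, leaving
$$\langle\bar v-\bar z,\,x-\bar z\rangle\le\delta\big(3(R+Z)+S\big)\le40\delta V.$$
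Consequently,
$$\begin{aligned}\|\bar z-\mu\|^2&=\|x-\mu\|^2+2\langle\bar v-\bar z,x-\bar z\rangle+2\langle\mu-\bar v,x-\bar z\rangle-\|x-\bar z\|^2\\&\le\|x-\mu\|^2+80\delta V+\|\mu-\bar v\|^2\\&\le81(h+1)\delta V.\qquad\blacksquare\end{aligned}$$

### 6.6 Step 4: Reading the Answer

Each delegate posts the name of the segment for which it is a relay, if there is one. For each of its snapshots $y$, a relay also posts the $Q_1$ *threshold strings* $(\mathbf 1[y_o\ge i/Q_1])_o$, for $1\le i\le Q_1$. Then every player does the following for each segment $I$, where $m=|I|$.

**(a) Sample.** Draw $k_0=\lceil48\lambda^2tBG^2/\kappa\rceil$ delegates independently and uniformly from all $\lambda n$ delegates. Keep those that claim to be relays for $I$.

**(b) Download.** Probe $O(\lambda/\xi^2)$ random objects of $I$, and read every threshold string of the kept delegates at these positions. Download in full a string $z_0$ with the fewest observed errors. If no delegate was kept, let $z_0=0$.

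**(c) Refine.** Starting from $z_0$, perform $T_0(\delta_2)+1$ exchanges with the Huber parameter $\kappa$, tolerance $\delta_2$, $k=k_0T$, and $L=\lceil108\kappa^{-12}\xi m\rceil$. The sources are the kept delegates' snapshots, rounded by $\rho$ to the $\delta_2$-grid. Every relay serves these snapshots in every such exchange. Finally, apply Lemma 6 with $\theta=\kappa/Q_2$ to the $Q_2$ threshold strings of the resulting vector, and output the winner on $I$.

For the analysis, restrict all vectors to $I$, and write $v=v(p)$, $V=V_I$, and $A=\operatorname{avg}_{q\in C}|v-v(q)|$. Since $v$ is binary, and the mean minimizes average squared distance,
$$A=|v-\mu|,\qquad \|v-\mu\|^2\le A,\qquad V\le A\le m.\tag{6}$$

**Lemma 10.** *Whp, the delegates kept by $p$ have honest snapshots $y_1,\dots,y_t$, possibly with repetition, such that*
$$\|\bar y-\mu\|^2\le\xi^2V,\qquad \operatorname{avg}_i\|y_i-\mu\|^2\le44V.$$

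*Proof.* The relay jobs for $I$ have $t2^H$ distinct witness delegates. A draw hits one of them with probability
$$\frac{t2^H}{\lambda n}>\frac{\kappa}{24\lambda BG^2}.$$
By a Chernoff bound, whp there are at least $\lambda t$ hits. The hits are independent and uniform among these delegates.

Lemma 9 selects a snapshot for each of them before the sampling takes place. For a uniformly random selected snapshot $Y$, that lemma and convexity give $\|\mathbb EY-\mu\|^2\le\eta V$ and $\mathbb E\|Y-\mu\|^2\le11V$. So a batch of $t$ hits satisfies
$$\mathbb E\|\bar y-\mu\|^2\le\eta V+11V/t\le2\eta V.$$
By Markov's inequality, the batch meets both requirements with probability at least $1/2$. Whp, one of $\lambda$ independent batches does. ∎

### 6.7 Concluding Claims

**Lemma 11.** *Whp, the error of $p$ on $I$ is at most $(1+O(\kappa))A$.*

*Proof.* Take the snapshots of Lemma 10. The average error of their threshold strings is
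$$\operatorname{avg}_i|v-y_i|=|v-\bar y|\le A+\sqrt m\,\|\bar y-\mu\|\le A+\xi m.$$
All strings are fixed before the test objects are drawn. So whp every string's error is estimated to within $\xi m$, and $|v-z_0|\le A+3\xi m$. By (1),
$$\Psi(z_0)\le2\kappa(A+3\xi m).$$

We claim that the refined vector has loss at most $2\kappa(1+O(\kappa))A$. By Lemma 7(2), it suffices to show this at any one time. If $A\ge\xi m/\kappa$, it already holds for $z_0$.

Otherwise $\Psi(z_0)\le3\xi m$, so $L\ge Q_2^2\Psi(z_0)/\delta_2^2$. By Lemma 7(3), some exchange begins with a vector $z$ that is stable against every $y_i'=\rho(y_i)$. Let $x$ be the mean of the $y'_i$. Convexity and stability give
$$\Psi(z)-\Psi(x)\le\langle\nabla\Psi(z),z-x\rangle\le2\kappa^2\big(\Psi(z)+\operatorname{avg}\|y_i'-z\|^2\big).\tag{7}$$

By Lemma 10 and (6), $\operatorname{avg}\|y_i-v\|^2\le88V+2A\le90A$. Hence, by (1) and (2),
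$$\operatorname{avg}\|y_i'-z\|^2\le2\operatorname{avg}\|y_i'-v\|^2+2\|v-z\|^2\le360A+2\Psi(z)/\kappa.$$

Since $v_o$ is a bit, $|v_o-x_o|=\operatorname{avg}_i|v_o-y'_{i,o}|\le(1+2/Q_2)|v_o-\bar y_o|$. Thus $\Psi(x)\le(1+\kappa^4)\Psi(\bar y)$. Also, $\psi$ is $2\kappa$-Lipschitz and $\psi(a)\le a^2$, so
$$\Psi(\bar y)\le2\kappa|v-\mu|+\|\bar y-\mu\|^2\le(2\kappa+\kappa^2)A,$$
where we used $\xi\le\kappa$. Substituting into (7) gives
$$(1-2\kappa^2-4\kappa)\,\Psi(z)\le(1+\kappa^4)(2\kappa+\kappa^2)A+720\kappa^2A,$$
which proves the claim.

Now let $z$ be the final refined vector, and round it at a threshold chosen uniformly from $[\kappa,1-\kappa]$. By (1), object $o$ is wrong with probability at most
$$\frac{\max\{0,\ |v_o-z_o|-\kappa\}}{1-2\kappa}\le\frac{\psi(|v_o-z_o|)}{2\kappa(1-2\kappa)}.$$
So some threshold string of $z$ has error at most $(1+O(\kappa))A$. The selection in Lemma 6 loses another factor $1+O(\kappa)$. ∎

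**Lemma 12.** *For suitable $c_1$ and $c_2$, in every execution each honest player makes $B\log^{O(1)}n$ probes and has communication at most $n+O(n/\log n)$.*

*Proof.* The leaf sizes, $K$ and $k_0$ are $B\log^{O(1)}n$, and each player takes part in $\log^{O(1)}n$ exchanges. With Lemma 7(1), this gives the probe bound.

Consider a player's communication on behalf of its $\lambda$ delegates. It reads $O(\lambda n/G)$ bin numbers. Each delegate acts $O(T)$ times as a client, acts $O(T^2+TT_0(\delta_2))$ times as a source, and posts at most $TQ_1$ threshold strings. All of this concerns blocks of size at most $2n/G$. Since $\lambda$, $T$, $T_0(\delta_2)$ and $Q_1$ do not depend on $G$, the total is
$$(n/G)\,\ell^{c_1}+B\log^{O(1)}n$$
for a constant $c_1$ that does not depend on $G$. We use this constant to define $G=\ell^{c_1+1}$.

In Step 4, the full downloads cost at most $n$ bits in total. Sampling and testing cost $B\log^{O(1)}n$ bits. The $O(\log n)$ exchanges on a segment cost $O(\xi m\log^2n)+B\log^{O(1)}n$ bits, and the first term sums to $O(n/\log n)$ over all segments.

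The overall communication is therefore $n+O(n/\log n)+B\log^{O(1)}n$. Choose $c_2$ large enough that $B<n/\ell^{c_2}$ makes the last term $O(n/\log n)$ and ensures that $H\ge0$ and $k\le n$. ∎

## 7. DISHONEST PLAYERS

It remains to implement Exchange. A client cannot afford to download a whole vector from each source. It instead collects small pieces, tests each one, and abandons a source at the first failed test. The pieces already accepted from that source remain useful.

### 7.1 Downloading in Checkable Pieces

Let $\gamma=\delta^2/Q^2$ and $a_0=512\lambda/\gamma^2$. A *scale* is a power of two $s<2L$. At scale $s$, let $P$ be the largest power of two with $P\le k$ and $s/P\ge a_0$, or let $P=1$ if $s<a_0$. Put $a=s/P$. Then
$$a\le\max\{2a_0,\ 2s/k\}.\tag{8}$$

**Sources.** For each scale, a source holding $y$ draws a fresh $\lambda$-wise independent function $h:I\to[P]$, whose preimages we call *pieces*. It posts $h$. For each piece, it also posts the first $4a$ power sums of the integer vector $Qy$ restricted to that piece.

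By subtracting the power sums of $Qz$, a client can recover $y$ on any piece where $y$ and $z$ differ in at most $2a$ places (Fact 5).

**Clients.** The vector $z$ stays fixed during the search below. Given a source's value $y_o$ and a sign $\sigma=\pm1$, define
$$z_o'=\rho\big(z_o+\sigma\delta(y_o-z_o)\big),\qquad g_o=\psi(|v_o-z_o|)-\psi(|v_o-z_o'|).$$
The *gain* $g_o$ lies in $[-1,1]$, is zero if $y_o=z_o$, and is revealed by one probe. Write $g(W)=\sum_{o\in W}g_o$.

The client tries the scales from largest to smallest, as in Figure 2. It applies the changes recorded at the first successful scale and stops. If no scale succeeds, it keeps $z$.

```
procedure TryScale(s)
  U := empty set
  For each source and each sign, repeat until a piece is rejected:
    1. Choose a piece of this source with the fewest objects in U.
    2. Read its power sums. Decode at most 2a positions in the piece
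       where y differs from z, with grid values. Reject if impossible.
    3. Let W be the decoded positions outside U. Estimate g(W) from
       O(λ/γ²) random probes in W (the estimate is 0 if W is empty).
    4. If the estimate is below 3γa/32, reject. Otherwise accept:
       record z'_o for each o in W, and add W to U.
    5. If ⌈γP/16⌉ pieces have been accepted in total, succeed.
  Fail.
```
**Figure 2: The client's search at one scale.**

### 7.2 Analysis with Dishonest Players

**Lemma 13.** *Whp, the following hold.*

1. *A successful scale $s$ reduces the loss by at least $\gamma^2s/256$.*
2. *Suppose that an honest source's vector differs from $z$ on a set $\Delta$ with $s/2<|\Delta|\le s$, and that $g(\Delta)\ge\gamma|\Delta|$ for one of the signs. Then scale $s$ succeeds if it is tried.*

*Proof.* Each set $W$ has at most $2a$ objects, and its proposed values are fixed before it is sampled. By Hoeffding's inequality, whp every estimate is accurate to within $\gamma a/32$. So each accepted set has gain at least $\gamma a/16$. The accepted sets are disjoint, so their gains add up to at least $(\gamma P/16)(\gamma a/16)=\gamma^2s/256$. This proves (1).

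For (2), we first show that whp every piece of the honest source contains at most $2a$ objects of $\Delta$ and has gain at least $\gamma a/4$. This is clear if $P=1$.

Otherwise $a\ge a_0$, and $h$ is drawn after $y$ and $z$ are fixed. For a given piece, consider the number of objects of $\Delta$, the sum of the positive gains, and the sum of the absolute values of the negative gains. Each is a sum of $\lambda$-wise independent variables in $[0,1]$ with mean at most $a$. By Fact 4, each deviates from its mean by $\gamma a/8$ or more with probability at most
$$8\left(\frac{128\lambda}{\gamma^2a}\right)^{\lambda/2}\le8\cdot2^{-\lambda}.$$
The expected net gain is at least $\gamma a/2$, so the assertion follows.

Until the scale succeeds, fewer than $\gamma P/16$ pieces have been accepted, so $|U|<\gamma aP/8$. The piece chosen in line 1 therefore contains fewer than $\gamma a/8$ objects of $U$, however the dishonest sources have influenced $U$. For the honest source and the right sign, decoding is correct and
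$$g(W)\ge\gamma a/4-\gamma a/8=\gamma a/8.$$
The piece is thus accepted. This source is never abandoned under this sign, so the scale succeeds. ∎

**Lemma 14.** *Suppose that $z$ is unstable against a grid vector $y$, and let $\Delta$ be the set on which they differ. Then $0<|\Delta|\le Q^2\Psi(z)/\delta^2$, and for one of the signs,*
$$g(\Delta)\ge\max\{\gamma|\Delta|,\ \delta^2\Psi(z)\}.$$

*Proof.* Write $\Psi=\Psi(z)$. Choose $u=\pm(y-z)$ so that $\langle\nabla\Psi(z),u\rangle<-2\delta(\Psi+\|u\|^2)$. In particular, $u\neq0$. Since the gradient is 2-Lipschitz,
$$\Psi(z+\delta u)\le\Psi+\delta\langle\nabla\Psi(z),u\rangle+\delta^2\|u\|^2\le(1-2\delta^2)\Psi-\delta^2\|u\|^2.$$
By (2), applying $\rho$ multiplies the loss by at most $1+\delta^2$. Hence $g(\Delta)\ge\delta^2(\Psi+\|u\|^2)$. Both vectors lie on the grid, so $\|u\|^2\ge|\Delta|/Q^2$, which gives the bound on the gain.

Finally, $2\delta\|u\|^2<\|\nabla\Psi(z)\|\,\|u\|\le2\sqrt\Psi\,\|u\|$. So $\|u\|^2<\Psi/\delta^2$, which gives the bound on $|\Delta|$. ∎

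*Proof of Lemma 7.* At scale $s$, a source writes $O(s\log n+\lambda\log n)$ bits. A client rejects at most $2k$ pieces and accepts at most $P\le k$. It thus makes $O(k\lambda/\gamma^2)$ probes and reads $O(k(a+\lambda)\log n)$ bits. By (8), the latter is $O((s+ka_0)\log n)$. Summing over the scales proves (1). Part (2) follows from Lemma 13(1).

For (3), suppose that an exchange begins with $z$ unstable against an honest source. The loss has not increased since $z_0$, so Lemma 14 and the hypothesis on $L$ give $|\Delta|\le L$. By Lemmas 13 and 14, the first successful scale is at least $|\Delta|$. Since $|\Delta|\ge g(\Delta)\ge\delta^2\Psi(z)$, the loss is multiplied by at most
$$1-\gamma^2\delta^2/256=1-\Omega(\delta^{14}).$$
The loss starts at no more than $n$. By (1), a positive loss is at least $\kappa/Q^2\ge n^{-3}$, and a vector of loss zero is stable against everything. So there are only $O(\delta^{-14}\log n)$ such exchanges. ∎

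We can now state the main result.

**Theorem 15.** *Fix $\varepsilon>0$ and let $B\ge1$. Consider the model of Section 2, with $n$ players, $n$ objects, synchronous rounds, unalterable posts, and any set of dishonest players fixed in advance. In ReadAndScore, each honest player makes $B\log^{O(1)}n$ probes and reads and writes at most $n+O(n/\log n)$ bits. With high probability, simultaneously for all honest players $p$,*
$$|w(p)-v(p)|\le(1+\varepsilon)A_B(p).$$

*Proof.* Lemma 12 gives the costs. Sum Lemma 11 over the segments and apply (3). The error of $p$ is at most $(1+O(\kappa))A_B(p)/(1-\kappa)$, which is at most $(1+\varepsilon)A_B(p)$ for small enough $\kappa$. The protocol does not depend on the set $C$ used in the analysis, so a union bound covers all honest players. ∎

**Corollary 16.** *In the same model, run ReadAndScore with parameter $2B$. Whp, each honest player $p$ has error at most $1+\varepsilon$ times the diameter of any set of at least $n/B$ players that contains $p$ and is at least half honest. If at most $n/(3B)$ players are dishonest, this covers every set of at least $n/B$ players containing $p$, as in [9, Theorem 14].*

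*Proof.* The honest members of such a set show that $A_{2B}(p)$ is at most its diameter. ∎

## 8. CONCLUSION

On a synchronous board with unalterable posts, collaborative scoring requires asymptotically no more communication than copying the answer. This holds with $B\log^{O(1)}n$ probes and error within $1+\varepsilon$ of the benchmark, against any fixed set of dishonest players.

The clearest weakness of the protocol is its large polylogarithmic factor in the probe budget. Can $n+o(n)$ bits be achieved with only $O(B\log n)$ probes? Our small committees also depend on the dishonest set being chosen in advance, and we do not handle an adversary that corrupts players after seeing their bins. Finally, Claim 3 shows that message passing costs $\Omega(nB)$ bits for some player. We do not know whether that bound can be matched with the accuracy and fault-tolerance of Theorem 15.
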